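# A Short Proof of a Corrected Mis-detection Bound for Networked Learners

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Cluster Weighted Majority (CWM) scheme of Canzian and van der Schaar, each node of a network learns which surrounding nodes to listen to and how to weight their predictions. The main theorem on CWM bounds its mis-detection probability on every realizable sequence of events. We ask three questions: (1) Does the bound hold as stated? (2) What can be proved simply? (3) Are the differences necessary? The first answer is no: with 20 learners, CWM can miss 512 events where the theorem allows 420. We prove a corrected bound for every realizable sequence, using only the perceptron inequality and one counting argument. The corrected bound depends on the margin, charges feedback delay multiplicatively, and judges each event by the prediction in its last slot. Under this criterion it implies the published inequality, with smaller terms, if the margin is at least $1/\sqrt K$ for $K$ learners and events outlast the maximum feedback delay by two slots. Counterexamples show that none of the three changes can be dropped.**

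***Index Terms*—Event detection, networked learners, online learning, perceptron, delayed feedback, mistake bounds.**

## I. Introduction

A node that monitors a data stream can often classify it better with help from other nodes, but help from far away arrives late. A router watching for an attack, for instance, can act at once on the reports of its neighbors, or it can wait for a more reliable verdict from the whole network.

Canzian and van der Schaar [1] proposed Cluster Weighted Majority (CWM) to learn this trade-off online. A learner trains one linear classifier for each radius around itself and uses the radius with the lowest empirical cost. Their main result [1, Theorem 1] bounds the fraction of undetected events whenever the label is a linear threshold function of the local predictions.

The aim of this paper is a simpler proof of that guarantee. **We cannot give one at the stated strength, because the theorem is false as stated.** There are three independent obstructions.

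1. The proof in [1] asserts that a linearly separable labeling of the hypercube always has margin at least $1/\sqrt K$. The margin can be exponentially small, and CWM can then miss exponentially many events.
2. The proof charges for the feedback delay once per radius. The delay can be incurred at every weight update, and this defeats even the asymptotic form of the bound.
3. The proof checks the prediction made after all local predictions have arrived. The definition of detection in [1] also constrains the earlier predictions, and CWM can violate that constraint forever.

We prove a bound that is corrected in these three respects and applies to the unmodified algorithm on every realizable sequence. The proof tags each missed event with the radius in use and the number of updates made so far at that radius. There are few possible tags, and each can occur only a few times. This count replaces the hypercube geometry, the fixed-radius mis-detection lemma, and the argument by contradiction in [1].

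Section II discusses earlier work. Sections III and IV recall the setting and the scheme. Section V states the corrected guarantee, Section VI gives the counterexamples, and Section VII concludes. The proofs are in the appendices.

## II. Related Works

The closest work is [1], and we know of no other proof or correction of its main theorem. We retain its idea of comparing each cluster that is too small with the smallest sufficient one. Its constant $K(K+1)$ also appears, for the same update rule, in [2, Lemma 1].

The *perceptron* literature supplies Lemma 1, which is the bound of Block and Novikoff [3], [4]. It is classical that threshold functions can require exponentially large integer weights [5], [6], and that this makes the perceptron slow [7], [8]. Proposition 1 carries the standard example, the comparison of two binary numbers, into the model of [1]. Remark 1 uses the halving algorithm [9], whose application to threshold functions is also known [8].

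In the *delayed feedback* literature, Weinberger and Ordentlich [10], Mesterharm [11], and Joulani, György and Szepesvári [12] show that delay has a multiplicative cost on adversarial sequences. Our delay factor is an instance of this phenomenon, and Proposition 2 uses the repetition device of [10]. Those works convert a learner into one that tolerates delay. Here the algorithm is fixed, and it switches among several classifiers, some of which never stop making mistakes.

## III. The Distributed Learning Setting

There are $K\ge2$ learners on a connected network with error-free links. We fix one learner and omit its index. Its *eccentricity* $\epsilon$ is its largest distance to another learner. For each *level* $d\in\{1,\dots,\epsilon\}$, its *cluster* $\mathcal K_d$ consists of the learners within distance $d$, itself included.

Event $e_\ell$ occupies slots $t_\ell,\dots,t_{\ell+1}-1$. During these slots the label $y_\ell\in\{\pm1\}$ and the local predictions $s_{j,\ell}\in\{\pm1\}$ are constant. Write
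$$\mathbf s_{d,\ell}\triangleq(1,\ s_{j,\ell}: j\in\mathcal K_d).$$
In a sequence $\mathbf e_N$ of $N$ events, $N_T^{dur}$ is the number of events that last fewer than $T$ slots.

The learner knows its own local prediction at once, and a prediction made at distance $h\ge1$ reaches it $h-1$ slots late. Hence the level-$d$ vector $\bar{\mathbf s}^n_d$ that it holds in slot $n$ satisfies
$$\bar{\mathbf s}_d^n=\mathbf s_{d,\ell}\qquad\text{for } t_\ell+d-1\le n<t_{\ell+1}. \tag{1}$$

The *feedback* on $e_\ell$ reveals its timing, label and local predictions. It arrives at the end of slot $t_{\ell+1}+Z_\ell$, after that slot's prediction, where $0\le Z_\ell\le\overline Z$ are integers. Feedbacks may arrive out of order, and simultaneous ones are processed one at a time.

## IV. The CWM Learning Scheme

### A. Performance metric

An event is *missed* if the final prediction in its last slot is wrong. We write $P(\mathbf e_N)$ for the fraction of missed events.

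The definition of detection in [1, Eq. (3)] requires in addition that no correct prediction be followed by a wrong one during the event.¹ We write $P^{str}(\mathbf e_N)$ for the fraction of events undetected in this stricter sense. Since $P^{str}\ge P$, a lower bound on $P$ applies to both metrics.

¹ The index range in [1, Eq. (3)] ends at $t_{\ell+1}$, which belongs to the next event. We read it as $t_{\ell+1}-1$, since otherwise an error-free predictor would fail at every change of label. Proposition 4 refutes the published bound under either reading.

### B. Cluster level selection rule

We follow the pseudocode of [1]. The learner keeps a weight vector $\mathbf w_d$ for each level. We say that $\mathbf w_d$ *misclassifies* $e_\ell$ if $\operatorname{sgn}(\mathbf w_d\cdot\mathbf s_{d,\ell})\ne y_\ell$, where $\operatorname{sgn}(0)=+1$.

When a feedback arrives, every level is tested on it with its current weights. If $\mathbf w_d$ misclassifies the event, a counter $m_d$, initially zero, increases by one. Otherwise the learner records the delay with which $\mathbf w_d$ would have detected the event, or zero if it would not have. By (1), the average $\delta_d$ of the recorded delays lies in $[0,d-1]$.

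Let $F$ be the number of feedbacks received so far, and let $\alpha\ge0$ be the trade-off parameter. In slot $n$ the learner selects a level $d$ minimizing
$$\hat C_d\triangleq m_d/F+\alpha\,\delta_d \tag{2}$$
and predicts $\operatorname{sgn}(\mathbf w_d\cdot\bar{\mathbf s}_d^n)$. Empty averages are zero, and ties are broken arbitrarily.

### C. Weight vectors update rule

The weights start at zero. They change only when a feedback is misclassified, in which case
$$\mathbf w_d\leftarrow\mathbf w_d+y_\ell\,\mathbf s_{d,\ell}. \tag{3}$$
Thus $m_d$ is also the number of *updates* of $\mathbf w_d$.

## V. Performance Guarantees for CWM

### A. Realizable case, information eccentricity, and margin

As in [1], we assume that the events are *realizable*: at some level there is a weight vector that misclassifies no possible event. The least such level $r\in\{1,\dots,\epsilon\}$ is the *information eccentricity*, denoted $\epsilon^I$ in [1]. Define the *margin* $\gamma$ and the constant $M$ by
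$$\gamma\triangleq\max_{\|\mathbf u\|=1}\ \min_{e_\ell}\ y_\ell\,\mathbf u\cdot\mathbf s_{r,\ell},\qquad M\triangleq\frac{K+1}{\gamma^2},$$
where the minimum is over all possible events. Realizability implies $\gamma>0$, because there are finitely many sign vectors and a small increase of the constant weight removes all ties.

In this notation, [1, Theorem 1] claims that the mis-detection probability is at most
$$\mathbf B^{mis}\triangleq\alpha(r-1)^2+\frac{\epsilon N_\epsilon^{dur}+r-1+\epsilon\,[K(K+1)+\overline Z\,]}{N}. \tag{4}$$

### B. Mis-detection probability bounds

**Lemma 1** (Block, Novikoff). *At a level $d\ge r$, no sequence of feedbacks on possible events causes more than $M$ updates.*

*Proof:* See Appendix A. ∎

**Theorem 1.** *Let $T\ge\epsilon$ be an integer and let $L\triangleq\lceil(\overline Z+2)/T\rceil$. On every realizable sequence, CWM satisfies*
$$P(\mathbf e_N)\le\frac{N_T^{dur}}{N}+L\left[\alpha(r-1)^2+\frac{r-1+\epsilon M}{N}\right]. \tag{5}$$

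*Proof:* See Appendix B. ∎

The threshold $T$ belongs to the analysis only. The choice $T=\max\{\epsilon,\overline Z+2\}$ gives $L=1$, and the next two corollaries follow by substitution.

**Corollary 1.** *In the realizable case, suppose that (a) $\gamma\ge1/\sqrt K$, and (b) every event lasting at least $\epsilon$ slots lasts at least $\overline Z+2$ slots. Then*
$$P(\mathbf e_N)\le\alpha(r-1)^2+\frac{N_\epsilon^{dur}+r-1+\epsilon K(K+1)}{N}\le\mathbf B^{mis}.$$

Compared with (4), short events are charged once instead of $\epsilon$ times, and the term in $\overline Z$ is absent. The long-run guarantee needs no condition on the margin.

**Corollary 2.** *On every infinite realizable sequence, with $T=\max\{\epsilon,\overline Z+2\}$,*
$$\limsup_{N\to\infty}P(\mathbf e_N)\le\alpha(r-1)^2+\limsup_{N\to\infty}\frac{N_T^{dur}}{N}.$$

Under (b) we have $N_T^{dur}=N_\epsilon^{dur}$, so $P$ obeys the limit bound of [1, Corollary 1] without the factor $\epsilon$.

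*Remark 1.* Condition (a) can be removed by changing the algorithm, at exponential computational cost. Replace $\mathbf w_d$ by a majority vote over all threshold functions of the level-$d$ predictions. Whenever the vote misclassifies a feedback, delete the functions that misclassify it.

By [13], $n$ points in $\mathbb R^{K+1}$ admit at most $2\sum_{j=0}^K\binom{n-1}{j}\le2n^K$ homogeneous linear dichotomies. Taking $n=2^K$, there are at most $2^{K^2+1}$ functions initially. Each update deletes at least half of them, and for $d\ge r$ a correct one always survives. So Lemma 1 holds with $M=K^2+1\le K(K+1)$. Appendix B applies unchanged, and this variant satisfies Corollary 1 under (b) alone.

*Remark 2.* The prose of [1, Section IV-B] scores a level by replaying the event, which can differ from the pseudocode. If the replay is judged by its last slot, the two failure counts at a level $d\le r$ differ by at most $N_r^{dur}$, by (1). Inequality (6) below then gains $2N_r^{dur}$, and (5) gains $2L(r-1)N_r^{dur}/N$.

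## VI. Counterexamples

Each subsection isolates one obstruction. The examples are realizable and have $N_\epsilon^{dur}=0$.

### A. Small margins

**Proposition 1.** *On the complete network with $K=2k$ learners and $\overline Z=0$, there is a sequence of $2^{k-1}$ two-slot events that CWM misses entirely.*

*Proof:* See Appendix C. ∎

Here $\epsilon=r=1$ and condition (b) holds. For $K=20$ we get $P=1$, whereas $\mathbf B^{mis}=420/512$. This refutes [1, Theorem 1], and also [1, Theorem 3], which reduces to it when links are error-free. No polynomial in $K$ can replace $K(K+1)$ in (4).

### B. Delayed feedback

**Proposition 2.** *Consider the complete network with $K=3$, one-slot events, and margin $\gamma=1$. For every algorithm, possibly randomized, there is a sequence on which it misses at least $2(\overline Z+2)$ events in expectation. There is a sequence on which CWM misses $4(\overline Z+2)$ events.*

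*Proof:* See Appendix D. ∎

Bound (4) allows only $12+\overline Z$ misses here, so for $\overline Z\ge9$ no algorithm satisfies it. Theorem 1 with $T=1$ allows $LM=4(\overline Z+2)$ misses, so (5) is attained with equality.

**Proposition 3.** *Let $\alpha>0$, let $Q>2/\alpha$ be an even integer, and let $1\le L<Q$ be an integer. On a three-node path there is a sequence of two-slot events with $\epsilon=r=2$, $\gamma\ge1$ and $\overline Z=2L-2$, on which CWM has $\liminf_N P(\mathbf e_N)\ge L/Q$.*

*Proof:* See Appendix E. ∎

For $\alpha=0.1$, $Q=22$ and $L=21$, the long-run fraction of misses is at least $21/22$, whereas $\mathbf B^{mis}\to0.1$. For the least admissible $Q$ we have $L/Q\ge L\alpha/(2+2\alpha)$, while (5) with $T=2$ tends to $L\alpha$. So the factor $L$ is needed on the term in $\alpha$ as well.

### C. The strict detection criterion

**Proposition 4.** *On a four-node path with $\alpha=\overline Z=0$, there is a sequence satisfying (a) and (b) on which CWM has $\liminf_N P^{str}(\mathbf e_N)\ge1/16$, whereas $\mathbf B^{mis}\to0$.*

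*Proof:* See Appendix F. ∎

## VII. Conclusions and Future Work

The published mis-detection bound for CWM does not hold as stated. One counting argument gives a corrected bound for the last-slot criterion, and it recovers the published inequality under explicit conditions on the margin and the feedback delay.

We have not examined the delay bounds of [1, Theorems 2 and 4], nor derived a corrected bound for unreliable links. It would also be useful to modify CWM so that it meets the strict detection criterion.

## Appendix A: Proof of Lemma 1

Let $\mathbf u$ be a unit vector attaining $\gamma$, padded with zeros to level $d$. Each update (3) increases $\mathbf u\cdot\mathbf w_d$ by at least $\gamma$. It increases $\|\mathbf w_d\|^2$ by at most $K+1$, because $y_\ell\,\mathbf w_d\cdot\mathbf s_{d,\ell}\le0$ before the update. After $m$ updates,
$$m\gamma\le\mathbf u\cdot\mathbf w_d\le\|\mathbf w_d\|\le\sqrt{m(K+1)},$$
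so $m\le M$.

## Appendix B: Proof of Theorem 1

Give each missed event lasting at least $T$ slots the *tag* $(d,m)$, where $d$ is the level selected in its last slot and $m$ is the value of $m_d$ in that slot. Since $T\ge d$, (1) shows that the level-$d$ vector after $m$ updates misclassifies this event.

*Each tag occurs at most $L$ times.* Let $\tau$ be the last slot of the first event tagged $(d,m)$. Its feedback arrives by the end of slot $\tau+1+\overline Z$, and it causes an update unless $m_d$ already exceeds $m$. So all events with this tag have their last slots in $\{\tau,\dots,\tau+1+\overline Z\}$. These last slots are at least $T$ apart, so there are at most $L$ of them.

*There are few tags.* If $d\ge r$, the tagged event could cause one more update, so $m+1\le M$ by Lemma 1. This leaves at most $M$ values of $m$. If $d<r$, the selection rule gives $\hat C_d\le\hat C_r$, and hence
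$$m\le m_r+\alpha F\delta_r\le M+\alpha N(r-1). \tag{6}$$
This leaves at most $M+1+\alpha N(r-1)$ values of $m$.

There are therefore at most $\epsilon M+(r-1)+\alpha N(r-1)^2$ tags. Multiplying by $L$, adding the $N_T^{dur}$ shorter events, and dividing by $N$ gives (5).

## Appendix C: Proof of Proposition 1

For $s\in\{\pm1\}^{2k}$ put $z_j=(s_{2j-1}+s_{2j})/2\in\{-1,0,1\}$. The possible events are those with $z\ne0$, labeled by $y=\operatorname{sgn}\sum_j2^jz_j$. They are realizable, and $y$ is the last nonzero $z_j$.

Suppose that $\mathbf w=(w_0,\dots,w_{2k})$ results from $m$ updates and misclassifies no possible event. Put $c_j=(w_{2j-1}+w_{2j})/2$. An update adds $yz_j$ to $c_j$, so $c_j$ is an integer with $|c_j|\le m$.

Choose $s$ with $z=(-1,\dots,-1,1,0,\dots,0)$, where the $1$ is in position $j$. Then $s$ has label $+1$ and $-s$ has label $-1$, which forces $\sum_{h\ge1}w_hs_h>0$. The same holds after exchanging the two entries in every pair of $s$. Adding the two inequalities gives
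$$c_j>c_1+\dots+c_{j-1}.$$
By induction $c_j\ge2^{j-1}$, so $m\ge2^{k-1}$. Thus any vector obtained from fewer than $2^{k-1}$ updates misclassifies some possible event.

Let $e_\ell$ occupy slots $2\ell-1$ and $2\ell$, with $Z_\ell=0$. In slot $2\ell$ exactly the first $\ell-1$ feedbacks have been processed, so the weights in that slot are determined by the earlier events. For $\ell=1,\dots,2^{k-1}$ in turn, choose $e_\ell$ to be misclassified by those weights. Every event is missed.

## Appendix D: Proof of Proposition 2

Let $\mathbf x_1,\dots,\mathbf x_4$ be the orthogonal vectors
$$(1,1,1,1),\quad(1,1,-1,-1),\quad(1,-1,1,-1),\quad(1,-1,-1,1).$$
For $h=1,\dots,4$, present a run of $\overline Z+2$ one-slot events with vector $\mathbf x_h$ and label $\eta_h$. Every feedback has delay $\overline Z$, and the learners observe nothing else.

For any choice of labels, the unit vector $\mathbf u=\frac14\sum_h\eta_h\mathbf x_h$ satisfies $\eta_h\mathbf u\cdot\mathbf x_h=1$. Every unit vector $\mathbf v$ has $\sum_h(\mathbf v\cdot\mathbf x_h)^2=4$, so $\gamma=1$.

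No feedback on a run arrives before the last prediction of that run. If the $\eta_h$ are independent fair signs, any algorithm therefore misses half of the events in expectation. Some fixed choice of signs is at least as bad.

For CWM take every $\eta_h=-1$. During run $h$ the weight vector lies in the span of $\mathbf x_1,\dots,\mathbf x_{h-1}$. The prediction is $\operatorname{sgn}(0)=+1$, and all $4(\overline Z+2)$ events are missed.

## Appendix E: Proof of Proposition 3

Consider learner 1 on the path 1–2–3. Split the events into blocks of $Q$, with signs $\sigma=+1,-1,+1,\dots$ In a block of sign $\sigma$ set
$$y_\ell=s_{3,\ell}=(-1)^\ell,\qquad s_{1,\ell}=s_{2,\ell}=\sigma y_\ell.$$
Each level-1 input occurs with both labels, and learner 3 is always right, so $r=2$ and $\gamma\ge1$. Let $e_\ell$ occupy slots $2\ell-1$ and $2\ell$, with $Z_\ell=2L-2$. In slot $2\ell$, exactly the feedbacks on events up to $e_{\ell-L}$ have been processed.

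At level 1, the vector $(-1,\sigma,\sigma)$ is right on every event of a block of sign $\sigma$, and wrong on every event of a block of sign $-\sigma$. The very first feedback produces $(-1,1,1)$. In each later block, of sign $\sigma$, the first two feedbacks cause the updates
$$(-1,-\sigma,-\sigma)\to(-2,0,0)\to(-1,\sigma,\sigma),$$
and the other feedbacks cause none. Since $\delta_1=0$, we get $\hat C_1\to2/Q$.

At level 2, the weights eventually stop changing, by Lemma 1. All four vectors $(1,a,a,y)$ with $a,y\in\{\pm1\}$ recur, so the final weights output $y$ on each of them. In the first slot of $e_\ell$, the input is such a vector with last entry $y_{\ell-1}=-y_\ell$. Hence the recorded delay is eventually always $1$, and $\hat C_2\to\alpha>2/Q$.

Level 1 is therefore always selected from some time on. Consider one of the first $L$ events of a later block of sign $\sigma$. In its last slot, no feedback from this block has been processed. At least two from the preceding block have been, because $L<Q$. The weights are thus $(-1,-\sigma,-\sigma)$, and the event is missed.

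## Appendix F: Proof of Proposition 4

Consider learner 1 on the path 1–2–3–4, with three-slot events labeled by $y=\operatorname{sgn}(s_2+s_3+s_4)$. Repeat periodically a list of all 16 vectors $(s_1,s_2,s_3,s_4)$ in which $(+,+,+,-)$ immediately precedes $(+,+,-,+)$.

Levels 1 and 2 cannot distinguish the vectors $(+,+,-,\pm)$, whose labels differ. Hence $\epsilon=r=3$ and $\gamma\ge1/\sqrt3$, so (a) and (b) hold. For the same reason, levels 1 and 2 are each updated at least once per period.

By Lemma 1, the level-3 weights eventually stop changing, and they then classify all 16 vectors correctly. Since $\alpha=0$, level 3 is always selected from some time on.

During the event $(+,+,-,+)$, whose label is $+1$, the learner successively holds
$$(+,+,+,-),\qquad(+,+,-,-),\qquad(+,+,-,+).$$
It predicts $+1,-1,+1$. So in every sufficiently late period, this event is undetected in the strict sense.
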